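\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\polylog}{polylog}

\title{A Flow Formula for Wasserstein Distances Beyond the Exponent One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wasserstein robustness of image classifiers can be verified in the flow domain because the 1-Wasserstein distance is the least $L_1$-norm of a flow between neighbouring pixels. In this work we determine how far this identity extends. We show that the squared Euclidean 2-Wasserstein distance between arbitrary images is exactly the minimum, over the same flows, of a sum of explicit convex edge costs. For a ground cost $h(x_1-y_1)+h(x_2-y_2)$ with $h$ even and convex, a formula of this kind exists at every resolution if and only if $h$ has log-concave curvature. Among the powers $|t|^p$, this leaves exactly $p=1$ and $p=2$. For every exponent and in every dimension, we prove such a formula up to a factor that depends neither on the resolution nor on the images. As a consequence of the exact formula, the 2-Wasserstein distance between two images with $N$ pixels and polynomially bounded integer intensities can be computed exactly, together with an optimal plan, in expected time $N\polylog N$.
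\end{abstract}

\section{Introduction}

An image that has been shifted by one pixel can be far from the original in every $L_p$-norm, although hardly anything has moved. For this reason Wong et al.\ \cite{wong} proposed to measure adversarial perturbations by a Wasserstein distance. Levine and Feizi \cite{levine} made this threat model tractable by describing perturbations as flows between neighbouring pixels. Wegel et al.\ \cite{wegel} then pulled the classifier back to this flow domain, where existing certification methods and attacks apply. The construction rests on the identity of Ling and Okada \cite{ling}, a discrete form of Beckmann's formula \cite{beckmann}. As Wegel et al.\ point out, it covers only the 1-Wasserstein distance with the $L_1$ ground metric.

This restriction looks unavoidable. A flow records how much mass crosses an edge, but not where the mass came from. One unit travelling ten steps and ten units travelling one step each can produce the same flow, and for $p>1$ their costs differ. The known formulations for $p>1$ therefore use additional variables. Benamou and Brenier \cite{bb} add time. Auricchio et al.\ \cite{abgv} use a network with $2N^{3/2}$ arcs for a square image with $N$ pixels, from which Jacobs and Phillips \cite{jp} obtain the best exact running time we know of in the literature, $N^{3/2+o(1)}$. Comparisons between $W_2$ and $L_2$-norms of static flows are due to Loeper \cite{loeper} and Peyr\'e \cite{peyre}, but they are two-sided only under bounds on the densities.

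In this work we show that the missing information can be read off the two images. For all images $\mu$ and $\nu$,
\begin{equation}\label{eq:intro}
W_2^2(\mu,\nu)=\min_{\delta}\ \sum_{e}\Big(|\delta_e|+2\sum_{r\ge1}\big(|\delta_e|-M_{e,r}\big)_+\Big),
\end{equation}
where $\delta$ ranges over all flows that turn $\mu$ into $\nu$. For a horizontal edge, $M_{e,r}$ is the mass of $\mu$ on the $r$ pixels directly upstream of $e$. For a vertical edge, it is the mass of $\nu$ on the $r$ pixels directly downstream. Dropping the inner sum gives the formula of Ling and Okada. Both are cases of theorem \ref{thm:exact}, and theorem \ref{thm:class} identifies all even convex $h$ for which such a formula exists. Theorems \ref{thm:allp} and \ref{thm:alld} extend it, up to constant factors, to all exponents and dimensions, without any assumption on the densities. Since \eqref{eq:intro} is a flow problem on a planar graph of linear size, it can be solved in nearly linear time (theorem \ref{thm:alg}).

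The closest earlier work moves mass first along rows and then along columns, and minimises over the nonnegative intermediate image \cite{abgv,auricchio}. For smooth positive densities, Shen and Zheng \cite{sz} derived an elliptic equation for the distribution function of this intermediate measure. It is the Euler--Lagrange equation of a continuous version of \eqref{eq:intro}, and it is related to the classical partial Legendre transform \cite{figalli}. For discrete images the intermediate image can vanish at most pixels, and its nonnegativity is not a network constraint. Our contribution is to determine when this constraint can be deleted, and to bound the loss when it cannot.

\section{Preliminaries}

An image is a nonnegative array on $\mathcal X=\{1,\dots,n\}\times\{1,\dots,m\}$, extended by zero, and $N=nm$. Two images that are compared always have the same total mass. Throughout, $h:\R\to\R$ is even and convex with $h(0)=0$, and
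$$
\sigma(a)=h(a+1)-h(a),\qquad a\in\Z .
$$
The sequence $\sigma$ is nondecreasing, and $\sigma(-1-a)=-\sigma(a)$. The transport cost is
$$
T_h(\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}\sum\pi_{(i,j),(k,l)}\big(h(k-i)+h(l-j)\big).
$$
For $h=|t|^p$ we write $W_p=T_h^{1/p}$, so that $W_2$ has the Euclidean ground metric. By linear programming duality, $T_h(\mu,\nu)$ is the maximum of $\ip\beta\nu-\ip\alpha\mu$ over all $\alpha,\beta\in\R^{\mathcal X}$ with
\begin{equation}\label{eq:dual}
\beta(k,l)-\alpha(i,j)\le h(k-i)+h(l-j).
\end{equation}

\subsection{The Flow Energy}

Orient the edges between neighbouring pixels to the right and downwards. A \textbf{flow} $\delta=\delta^\rightarrow+\delta^\downarrow$ assigns a real number to each edge. Applying it to $\mu$ gives $\mu+A\delta$, where $A\delta$ is inflow minus outflow \cite{wegel}. If $\nabla u$ denotes the increments of $u\in\R^{\mathcal X}$ along the edges, then $\ip u{A\delta}=\ip{\nabla u}\delta$.

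For $r\ge0$, give each edge the following capacities:
$$
\begin{array}{lll}
(i,l)\to(i,l+1):& q^+_r=\mu_{i,l-r},& q^-_r=\mu_{i,l+1+r},\\[2pt]
(i,l)\to(i+1,l):& q^+_r=\nu_{i+1+r,l},& q^-_r=\nu_{i-r,l}.
\end{array}
$$
The cost of sending $t$ through the edge $e$ is
\begin{equation}\label{eq:phi}
\varphi_e(t)=\min\Big\{\sum_{r\ge0}\sigma(r)(t_r^++t_r^-)\ \Big|\ \sum_{r\ge0}(t_r^+-t_r^-)=t,\ \ 0\le t_r^\pm\le q_r^\pm\Big\},
\end{equation}
with $\min\emptyset=\infty$. We say that $t_r^\pm$ is \emph{charged} to the pixel that supplies $q_r^\pm$. Horizontal flow is thus charged to source pixels behind it, and vertical flow to target pixels ahead of it. The prices $\sigma(r)$ are nonnegative and nondecreasing, so it is optimal to use one direction only and to charge the nearest pixels first. Each $\varphi_e$ is convex and piecewise linear. We define the \textbf{flow energy} and its minimum by
$$
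E_{\mu,\nu}(\delta)=\sum_e\varphi_e(\delta_e),\qquad E^*(\mu,\nu)=\min_{\mu+A\delta=\nu}E_{\mu,\nu}(\delta).
$$
For $h=t^2$ we have $\sigma(r)=2r+1$, and $E^*$ is the right-hand side of \eqref{eq:intro}.

The \textbf{L-shaped flow} of a coupling routes the mass going from $(i,j)$ to $(k,l)$ along the row to $(i,l)$ and then along the column. The first lemma restates the decomposition of \cite{abgv,auricchio} in terms of the energy.

\begin{lemma}[L-Shaped Flows]\label{lem:L}
(a) The energy of the L-shaped flow of a coupling is at most the cost of the coupling. Hence $E^*\le T_h$.

(b) If $\mu+A\delta=\nu$ and $\zeta:=\mu+A\delta^\rightarrow\ge0$, then a coupling of cost $E_{\mu,\nu}(\delta)$ can be constructed in $O(N)$ operations. In particular, $E^*=T_h$ if $n=1$ or $m=1$.
\end{lemma}
\begin{proof}
(a) Charge the horizontal steps of each unit to its source and the vertical steps to its target. On any one edge, no pixel is charged more than its mass. A leg of length $s$ pays $\sigma(0)+\dots+\sigma(s-1)=h(s)$.

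(b) Couple each row of $\mu$ monotonically with the same row of $\zeta$. The mass that crosses a horizontal edge $e$ is then the nearest $|\delta_e|$ units of $\mu$ behind it. These couplings therefore cost $\sum\varphi_e(\delta_e)$, summed over the horizontal edges. Likewise, the monotone couplings of the columns of $\zeta$ and $\nu$ cost the sum over the vertical edges. Altogether they have $O(N)$ atoms. At each pixel, match the incoming with the outgoing atoms greedily.
\end{proof}

Without the condition $\zeta\ge0$, the energy can undercharge, because different edges charge the same pixel independently. Let $\mu$ and $\nu$ have unit masses on the two diagonals of a $3\times3$ grid. Route both corners of $\mu$ to the centre, and route two units from the centre to the corners of $\nu$, along L-shaped paths. For $h=|t|^p$ this flow has energy $8$, whereas $T_h=4+2^p$ when $p\ge2$.

\subsection{Lower Bounds from Potentials}

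For a finite sequence $f$, let
$$
V_j(f)=\sum_{l\ge j}\big(f(l+1)-f(l)\big)_++\sum_{l\le j}\big(f(l-1)-f(l)\big)_+
$$
be the total ascent of $f$ on the way from $j$ to the two ends. Call $f$ \emph{unimodal} if it is first nondecreasing and then nonincreasing. In that case $V_j(f)=\max f-f(j)$. For $u\in\R^{\mathcal X}$ put
$$
H^\rightarrow u(i,j)=V_j\big(u(i,\cdot)-h(\cdot-j)\big),\qquad
H^\downarrow u(k,l)=V_k\big(-u(\cdot,l)-h(\cdot-k)\big).
$$

\begin{lemma}[Weak Duality]\label{lem:weak}
For every $u\in\R^{\mathcal X}$,
$$
E^*(\mu,\nu)\ge\ip{u-H^\downarrow u}{\nu}-\ip{u+H^\rightarrow u}{\mu}.
$$
\end{lemma}
\begin{proof}
By \eqref{eq:phi}, for all real $s$ and $t$,
\begin{equation}\label{eq:young}
st-\varphi_e(t)\le\sum_r\Big(q_r^+\big(s-\sigma(r)\big)_++q_r^-\big(-s-\sigma(r)\big)_+\Big).
\end{equation}
Let $\mu+A\delta=\nu$, take $s=\nabla u(e)$ and $t=\delta_e$, and sum over the edges. The left-hand side becomes $\ip u{\nu-\mu}-E_{\mu,\nu}(\delta)$. On the right, the coefficient of $\mu_{i,j}$ is $H^\rightarrow u(i,j)$ and the coefficient of $\nu_{k,l}$ is $H^\downarrow u(k,l)$.
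\end{proof}

\section{Flow Formulas}

This section contains the main results. We first prove exactness under a curvature condition, then show that the condition is necessary, and finally treat the remaining exponents.

\subsection{The Exact Formula}

We say that $h$ has \textbf{log-concave curvature} if, for every $\lambda>0$, the function
$$
w_\lambda(z)=h(z+\lambda)-2h(z)+h(z-\lambda)
$$
is log-concave on $\R$. It is the convolution of $h''$ with a tent function, and convolutions of log-concave functions are log-concave \cite{prekopa}. The condition therefore holds if $h''$ is a log-concave function or a point mass. Examples are $|t|$, $t^2$, the Huber function and $\log\cosh t$. For $h\in C^2$ it is equivalent to log-concavity of $h''$.

In this subsection we use only the following consequence for $w(a):=w_1(a)=\sigma(a)-\sigma(a-1)$:
\begin{equation}\label{eq:lc}
w(a)\,w(c+1)\le w(a+1)\,w(c)\qquad\text{for all integers }a\le c.
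\end{equation}

A \emph{mean inequality} for a sequence $f$ is an inequality $f(l)\ge\sum_{l'}\theta_{l'}f(l')+\gamma$, where $\theta$ is a probability vector and $\gamma\in\R$. Any set defined by mean inequalities is convex. It is also closed under adding constants and under finite-valued pointwise infima.

\begin{lemma}[A Convex Class of Potentials]\label{lem:class}
Assume \eqref{eq:lc}. For every $m$ there is a set $\HH_m\subset\R^m$, defined by mean inequalities, such that for every integer $j$:
\begin{enumerate}
\item $h(\cdot-j)\in\HH_m$;
\item $f-h(\cdot-j)$ is unimodal for every $f\in\HH_m$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $L=\sup\sigma=-\inf\sigma\in[0,\infty]$. Let $\HH_m$ consist of all $f$ with $|f(l+1)-f(l)|\le L$ for $l<m$ and
\begin{equation}\label{eq:H}
w(a)\big(f(l+1)-f(l)-\sigma(a)\big)\le w(a+1)\big(f(l)-f(l-1)-\sigma(a-1)\big)
\end{equation}
for all $a\in\Z$ and $1<l<m$. The slope bounds are mean inequalities or void. The same holds for \eqref{eq:H}, as one sees by dividing by $w(a)+w(a+1)$ when this is nonzero.

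Let $f=h(\cdot-j)$ and $b=l-j$. If $b\ge a$, the two brackets in \eqref{eq:H} equal $\sum_{c=a}^{b-1}w(c+1)$ and $\sum_{c=a}^{b-1}w(c)$. If $b<a$, they equal $-\sum_{c=b}^{a-1}w(c+1)$ and $-\sum_{c=b}^{a-1}w(c)$. In both cases \eqref{eq:H} follows termwise from \eqref{eq:lc}.

Now let $f\in\HH_m$, and let $D(l)=f(l+1)-f(l)-\sigma(l-j)$ be the increments of $f-h(\cdot-j)$. Suppose that $D(l_0)<0$, which implies $\sigma(l_0-j)>-L$. We show by induction that $D(l)\le0$ for all $l>l_0$. Put $a=l-j$. Inequality \eqref{eq:H} reads $w(a)D(l)\le w(a+1)D(l-1)$, which settles the case $w(a)>0$. Suppose that $w(a)=0$. Since $\sigma(a-1)>\inf\sigma$, there is an $a'<a$ with $w(a')>0$ and $w(a'+1)=0$. By \eqref{eq:lc}, $w$ vanishes at all integers beyond $a'$. Hence $\sigma(a)=L$, and the slope bound gives $D(l)\le0$.
\end{proof}

We need one potential that belongs to this class along all rows and whose negative belongs to it along all columns. For $h=t^2$ the partial Legendre transform provides one. In general we use a Perron-type argument.

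\begin{lemma}[Sandwich]\label{lem:sandwich}
Let $u^-\le u^+$ be arrays such that every row of $u^+$ lies in $\HH_m$ and every column of $-u^-$ lies in $\HH_n$. Then there is an array $u$ with $u^-\le u\le u^+$ such that every row of $u$ lies in $\HH_m$ and every column of $-u$ lies in $\HH_n$.
\end{lemma}
\begin{proof}
Let $\mathcal U$ be the set of arrays $v\le u^+$ such that all columns of $-v$ lie in $\HH_n$. It contains $u^-$. Since $\HH_n$ is closed under infima, it also contains its pointwise supremum $u$.

Take one of the inequalities $f(l)\ge\sum_{l'}\theta_{l'}f(l')+\gamma$ that define $\HH_m$, and form the column
$$
g(i)=\sum_{l'}\theta_{l'}u(i,l')+\gamma .
$$
By convexity of $\HH_n$ we have $-g\in\HH_n$. Moreover $g(i)\le\sum_{l'}\theta_{l'}u^+(i,l')+\gamma\le u^+(i,l)$. Replacing column $l$ of $u$ by $g$ therefore gives an element of $\mathcal U$. By maximality $g(i)\le u(i,l)$ for all $i$, so every row of $u$ satisfies the chosen inequality.
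\end{proof}

\begin{theorem}[Exact Flow Formula]\label{thm:exact}
If $h$ satisfies \eqref{eq:lc}, and in particular if it has log-concave curvature, then for all images
$$
T_h(\mu,\nu)=\min_{\mu+A\delta=\nu}\sum_e\varphi_e(\delta_e).
$$
For $h=t^2$ this is \eqref{eq:intro}.
\end{theorem}
\begin{proof}
By lemma \ref{lem:L} it suffices to show $E^*\ge T_h$. Let $\alpha,\beta$ be optimal dual potentials, and put
$$
u^+(i,l)=\min_j\big(\alpha(i,j)+h(l-j)\big),\qquad u^-(i,l)=\max_k\big(\beta(k,l)-h(i-k)\big).
$$
Then $u^-\le u^+$ by \eqref{eq:dual}. The rows of $u^+$ and the columns of $-u^-$ are minima of translates of $h$ plus constants, so they lie in $\HH_m$ and $\HH_n$. Let $u$ be given by lemma \ref{lem:sandwich}. By lemma \ref{lem:class}, all sequences in the definitions of $H^\rightarrow u$ and $H^\downarrow u$ are unimodal. Consequently,
\begin{align*}
(u+H^\rightarrow u)(i,j)&=\max_l\big(u(i,l)-h(l-j)\big)\le\alpha(i,j),\\
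(u-H^\downarrow u)(k,l)&=\min_i\big(u(i,l)+h(i-k)\big)\ge\beta(k,l).
\end{align*}
Lemma \ref{lem:weak} now gives $E^*\ge\ip\beta\nu-\ip\alpha\mu=T_h$.
\end{proof}

\subsection{Which Costs Have a Flow Formula}

One might hope to handle further ground costs by choosing better edge costs. To rule this out, we make a general definition. A \textbf{flow formula} for $h$ assigns to every finite nonnegative sequence $v$ functions $\Phi^\rightarrow_{v,l},\Phi^\downarrow_{v,l}:\R\to\R\cup\{\infty\}$ such that
$$
T_h(\mu,\nu)=\inf_{\mu+A\delta=\nu}\ \sum_{i,l}\Phi^\rightarrow_{\mu_{i,\cdot},\,l}(\delta^\rightarrow_{i,l})+\sum_{i,l}\Phi^\downarrow_{\nu_{\cdot,l},\,i}(\delta^\downarrow_{i,l})
$$
for all $n,m$ and all images. Thus a horizontal edge may consult its row of $\mu$, and a vertical edge its column of $\nu$. No convexity or continuity is required.

\begin{lemma}[Uniqueness]\label{lem:unique}
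If $h$ has any flow formula, then $E^*=T_h$ for all images.
\end{lemma}
\begin{proof}
Consider a $1\times m$ source image $v$ with partial sums $s_l$ and total mass $M$. For a target with partial sums $0\le g_1\le\dots\le g_{m-1}\le M$, the only admissible flow is $\delta_l=s_l-g_l$. Note that $\varphi_l(s_l-g)$ is finite exactly for $g\in[0,M]$. For such $g$ put $\Psi_l(g)=\Phi^\rightarrow_{v,l}(s_l-g)-\varphi_l(s_l-g)$. By lemma \ref{lem:L}(b), $\sum_l\Psi_l(g_l)=0$ for every target. The choice $(0,\dots,0,g,M,\dots,M)$ shows that each $\Psi_l$ is a finite constant on $[0,M]$, and these constants sum to zero.

The same argument applies to a single column. Hence, on every grid, the objective of the flow formula equals $E_{\mu,\nu}(\delta)$ whenever the latter is finite. It follows that $T_h\le E^*$.
\end{proof}

The next lemma generalises the $3\times3$ example. Put $G_{a,b}(z)=h(z+b)+h(z-a)-2h(z)$.

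\begin{lemma}[Three-Pixel Obstruction]\label{lem:three}
If $E^*=T_h$ for all images, then
$$
G_{a,b}(z_0)\ge\min\{G_{a,b}(z_1),G_{a,b}(z_2)\}
$$
for all integers $a,b\ge1$ and $z_1<z_0<z_2$.
\end{lemma}
\begin{proof}
Write $G_s=G_{a,b}(z_s)$ and suppose that $G_0<\min\{G_1,G_2\}$. Let $\mu$ have unit masses at $x_s=(-z_s,-z_s)$ for $s=0,1,2$. Let $\nu$ have unit masses at $y_0=(0,0)$, $y_1=(b,-a)$ and $y_2=(-a,b)$. Translate all six points into a sufficiently large grid.

Sending $x_s$ to $y_1$ or to $y_2$ costs $c_s=h(z_s+b)+h(z_s-a)$, and sending it to $y_0$ costs $c_s-G_s$. Therefore $T_h=\sum_sc_s-\max\{G_1,G_2\}$. Now consider the signed coupling
$$
(x_0,y_1)+(x_0,y_2)+(x_1,y_0)+(x_2,y_0)-(x_0,y_0).
$$
Its marginals are $\mu$ and $\nu$, and its cost is $\sum_sc_s-(G_1+G_2-G_0)<T_h$.

Form its L-shaped flow and charge it, with signs, as in lemma \ref{lem:L}(a). For an edge in the row of $x_0$, the columns beyond that edge form a half-line $I$. The net charge to $x_0$ is $\mathbf 1_I(-a)+\mathbf 1_I(b)-\mathbf 1_I(0)$, which is $0$ or $1$ because $-a<0<b$. The same holds for $y_0$, because the row of $x_0$ lies between those of $x_1$ and $x_2$. Each remaining source or target is charged for a single path. All charges are thus admissible in \eqref{eq:phi}, and $E^*<T_h$, a contradiction.
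\end{proof}

Pixels of side length $\lambda$ correspond to the function $h_\lambda(t)=h(\lambda t)$.

\begin{theorem}[Classification]\label{thm:class}
For an even convex $h$ with $h(0)=0$, the following are equivalent.
\begin{enumerate}
\item For every $\lambda>0$, the function $h_\lambda$ has a flow formula.
\item For every $\lambda>0$, the minimal flow energy for $h_\lambda$ equals $T_{h_\lambda}$ for all images.
\item The function $h$ has log-concave curvature.
\end{enumerate}
In particular, $W_p^p$ has a flow formula if and only if $p\in\{1,2\}$.
\end{theorem}
\begin{proof}
Statements 1 and 2 are equivalent by lemma \ref{lem:unique}, and 3 implies 2 by theorem \ref{thm:exact}. Assume 2. Applying lemma \ref{lem:three} to $h_{1/q}$ for all positive integers $q$ gives its inequality for all rational parameters, and by continuity for all real ones. So for all $a,b>0$, the function $G=G_{a,b}$ is nondecreasing up to some $z^*\in[-\infty,\infty]$ and nondecreasing afterwards.

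Fix $\lambda>0$. If $G(z+\lambda)<G(z)$ and $z'>z$, then $G(z'+\lambda)\le G(z')$. This is clear for $z'\ge z^*$. Otherwise $z<z'<z^*<z+\lambda$, and $G(z')\ge G(z)>G(z+\lambda)\ge G(z'+\lambda)$. In terms of the continuous nondecreasing function $g(z)=h(z+\lambda)-h(z)$, this says that for $z_1<z_0<z_2$ and $\tau>0$,
\begin{equation}\label{eq:P}
g(z_1)+g(z_2)<2g(z_0)\quad\Longrightarrow\quad g(z_1+\tau)+g(z_2+\tau)\le2g(z_0+\tau).
\end{equation}

Let $J$ be the open interval on which $\inf g<g<\sup g$. Then $g$ is strictly increasing on $J$. Indeed, if $[c,c+\tau]\subset J$ were a maximal interval of constancy with $\tau>0$, the triple $c-\tau,c,c+\tau$ would violate \eqref{eq:P}.

For $\tau>0$ we can thus define a continuous function $S$ on $g(J)$ by $S(g(z))=g(z+\tau)$. Letting $g(z_0)$ decrease to $(g(z_1)+g(z_2))/2$ in \eqref{eq:P} shows that $S$ is midpoint concave, hence concave. For $\eta>0$ put $D_\eta(z)=g(z+\eta)-g(z)$, which is positive and continuous on $J\cap(J-\eta)$. Comparing the slopes of $S$ over $[g(z),g(z+\eta)]$ and $[g(z+\tau),g(z+\tau+\eta)]$ gives, on that interval,
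$$
\frac{D_\eta(z+\tau)}{D_\eta(z)}\ge\frac{D_\eta(z+2\tau)}{D_\eta(z+\tau)} .
$$
So $D_\eta$ is log-concave there. The right derivative $g'$ exists everywhere, as $g$ is a difference of convex functions. It is the pointwise limit of $D_\eta/\eta$ and hence log-concave on $J$. Since $g$ is locally Lipschitz and constant on either side of $J$,
$$
w_\lambda(z)=g(z)-g(z-\lambda)=\int_{z-\lambda}^z g'\,\mathbf 1_J .
$$
This is a convolution of two log-concave functions, which proves 3.

For $h=|t|^p$ the pixel size is irrelevant by homogeneity. If $p>1$, then $w_1(z)\sim p(p-1)|z|^{p-2}$ as $|z|\to\infty$. An even log-concave function is either constant or decays at least exponentially, which forces $p=2$.
\end{proof}

The same condition occurs in regularity theory. For smooth $h$ with $h''>0$, the Ma--Trudinger--Wang tensor \cite{mtw} of the ground cost is a positive multiple of $-\sum_{s=1}^2\big(h''\cdot(\log h'')''\big)(x_s-y_s)\,\xi_s^2\eta_s^2$. Testing it at equal displacements in both coordinates shows that the weak Ma--Trudinger--Wang condition is equivalent to statement 3.

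\subsection{Arbitrary Exponents}

Although exactness fails for all other $p$, the error does not grow with the resolution. The key lemma holds on any finite connected graph. Let $\dist$ be the graph distance, and let $\dist(v,e)$ be the distance from $v$ to the nearer endpoint of $e$. With $\sigma(r)=(r+1)^p-r^p$, define
$$
\Sigma u(v)=\sum_{r\ge0}\Big(\max_{\dist(v,e)=r}|\nabla u(e)|-\sigma(r)\Big)_+ ,
$$
where an empty maximum is zero. The proof combines an infimal and a supremal convolution, in the spirit of Lasry and Lions \cite{ll}.

\begin{lemma}[A Potential with Room on Both Sides]\label{lem:room}
Let $p\ge1$, $K\ge1$ and $C=6p(2K+1)+2$. If $\beta(y)-\alpha(x)\le(\dist(x,y)/C)^p$ for all vertices $x,y$, then there is a function $u$ with
$$
\beta+K\,\Sigma u\ \le\ u\ \le\ \alpha-K\,\Sigma u .
$$
\end{lemma}
\begin{proof}
Put $B=C/2$ and $\gamma(t)=(t/B)^p$, and let
$$
u_1(z)=\max_y\big(\beta(y)-\gamma(\dist(z,y))\big),\qquad u_2(z)=\min_x\big(\alpha(x)+\gamma(\dist(x,z))\big).
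$$
By convexity, $\beta(y)-\alpha(x)\le\frac12\gamma(\dist(x,v))+\frac12\gamma(\dist(v,y))$. Hence, for all $x$ and $v$,
\begin{equation}\label{eq:half}
u_1(v)\le\alpha(x)+\tfrac12\gamma(\dist(x,v)).
\end{equation}
In particular $\beta\le u_1\le u_2\le\alpha$. We take $u=(u_1+u_2)/2$. It suffices to show that $u_2(v)-u_1(v)\ge2K\,\Sigma u(v)$ at every vertex $v$.

Let $S_r$ be the maximum of $|\nabla u_1(e)|$ and $|\nabla u_2(e)|$ over the edges at distance $r$ from $v$. Call $r$ active if $S_r>\sigma(r)$. If no index is active, then $\Sigma u(v)=0$ and we are done. Otherwise, let $\rho-1$ be the largest active index, and let $s$ be the largest $S_r$ over active $r$. Then
$$
s>\sigma(\rho-1)\ge\rho^{p-1},\qquad S_r\le s\ \text{ for all }r<\rho,\qquad \Sigma u(v)\le\rho s .
$$
Replacing $(\alpha,\beta)$ by $(-\beta,-\alpha)$ if necessary, we may assume that $s$ is attained by $u_2$. So $u_2(z')-u_2(z)=s$ for neighbours $z,z'$ with $\dist(v,z)\le\rho$. Let $x$ attain the minimum in $u_2(z)$, and put $D=\dist(x,z)$. Since $B\ge p$,
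\begin{equation}\label{eq:far}
\rho^{p-1}<s\le\gamma(D+1)-\gamma(D)\le\frac{p(D+1)^{p-1}}{B^p}\le\Big(\frac{D+1}B\Big)^{p-1}.
\end{equation}
This is impossible for $p=1$. For $p>1$ it gives $D\ge(B-1)\rho=3p(2K+1)\rho\ge9p\rho$, and hence $(1+\rho/D)^p\le e^{1/9}\le6/5$. By \eqref{eq:far} it follows that $\gamma(D)\ge5sD/(6p)$.

Following a shortest path from $v$ to $z$ shows that $u_2(v)\ge\alpha(x)+\gamma(D)-\rho s$. On the other hand, \eqref{eq:half} gives $u_1(v)\le\alpha(x)+\frac12\gamma(D+\rho)\le\alpha(x)+\frac35\gamma(D)$. Therefore
$$
u_2(v)-u_1(v)\ge\tfrac25\gamma(D)-\rho s\ge\frac{sD}{3p}-\rho s\ge2K\rho s\ge2K\,\Sigma u(v).
$$
\end{proof}

\begin{theorem}[Flow Formula for Every Exponent]\label{thm:allp}
For $h=|t|^p$ with $p\ge1$, and for all images of any size,
$$
E^*(\mu,\nu)^{1/p}\le W_p(\mu,\nu)\le32p\,E^*(\mu,\nu)^{1/p}.
$$
\end{theorem}
\begin{proof}
The first inequality is lemma \ref{lem:L}(a). For the second, take $K=2$, so that $C\le32p$. Let $\alpha,\beta$ be optimal dual potentials for the ground cost $(\|x-y\|_1/C)^p$, and let $u$ be given by lemma \ref{lem:room}. The row of a pixel contains at most two edges at each distance from it, and so does its column. Hence $H^\rightarrow u\le2\Sigma u$ and $H^\downarrow u\le2\Sigma u$. Lemma \ref{lem:weak} and $\|\cdot\|_1\ge\|\cdot\|_p$ give $E^*\ge\ip\beta\nu-\ip\alpha\mu\ge C^{-p}W_p^p$.
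\end{proof}

Appendix A proves the corresponding statement for grids of any dimension.

\section{Certification}

We now return to the setting of \cite{wegel}. Images have mass one, $h=|t|^p$, and $B_\varepsilon$ denotes the closed $W_p$-ball around $\mu$. Given a classifier $F$ and a reference image $R$, let $\tilde F(\delta)=F(R+A\delta)$, and let $\delta^\mu$ be a flow with $R+A\delta^\mu=\mu$. For any set $P$ of flows, $\tilde F$ is constant on $\delta^\mu+P$ if and only if $F$ is constant on $\mu+AP$.

\subsection{Vanilla Certification}

If intensities are bounded, a verifier for $L_p$-balls gives a certificate. This is a discrete form of the inequality of Loeper \cite{loeper}.

\begin{corollary}[Certification with Norm Balls]
Let $\mu\le\Lambda$ pixelwise. If $\tilde F$ is constant on the closed $L_p$-ball of radius $\Lambda^{1-1/p}\varepsilon$ around $\delta^\mu$, then $F(\nu)=F(\mu)$ for every $\nu\in B_\varepsilon$ with $\nu\le\Lambda$.
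\end{corollary}
\begin{proof}
Raising all capacities in \eqref{eq:phi} to $\Lambda$ can only decrease $\varphi_e$. It turns $\varphi_e$ into a piecewise linear interpolant of the convex function $\Lambda|t/\Lambda|^p$. So $\varphi_e(t)\ge\Lambda^{1-p}|t|^p$, and lemma \ref{lem:L}(a) gives a flow from $\mu$ to $\nu$ with $\|\delta\|_p\le\Lambda^{1-1/p}\varepsilon$.
\end{proof}

\subsection{Fine-Tuned Certification}

For complete certification we replace the $L_1$-norm in the fine-tuned method of \cite{wegel} by the energy:
$$
P_\varepsilon=\{\delta\mid\mu+A\delta\ge0,\ \ E_{\mu,\mu+A\delta}(\delta)\le\varepsilon^p\}.
$$

\begin{corollary}[Certification with Polytopes]\label{cor:poly}
The set $P_\varepsilon$ is a convex polytope, and $B_\varepsilon\subset\mu+AP_\varepsilon\subset B_{32p\varepsilon}$. For $p\in\{1,2\}$ we have $\mu+AP_\varepsilon=B_\varepsilon$. A complete polytope verifier for $\tilde F$ is therefore a complete $W_2$-verifier for $F$.
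\end{corollary}
\begin{proof}
With $\nu=\mu+A\delta$, the constraints and the objective in \eqref{eq:phi} are jointly affine in $\delta$ and the charges. All these variables are bounded, so $P_\varepsilon$ is a projection of a polytope. The inclusions follow from theorems \ref{thm:exact} and \ref{thm:allp}.
\end{proof}

By lemma \ref{lem:L}, adding the constraint $\mu+A\delta^\rightarrow\ge0$ makes the description exact for every $p$. A general polytope verifier can accept this constraint. A network flow algorithm cannot, which is why the next section needs theorem \ref{thm:exact}.

\subsection{Overview}

Table \ref{tab} collects the flow formulas. Each of them holds for arbitrary images, including sparse ones.

\begin{table}[h]
\centering
\begin{tabular}{l|c|l|l}
Function $h$ & Dimension & Flow formula & Reference\\\hline
$|t|$ & 2 & exact & \cite{ling}\\
$t^2$, Huber, $\log\cosh$ & 2 & exact & theorem \ref{thm:exact}\\
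curvature not log-concave & 2 & none at some pixel size & theorem \ref{thm:class}\\
$|t|^p$ & 2 & $W_p$ within a factor $32p$ & theorem \ref{thm:allp}\\
$|t|^p$ & $d$ & $W_p$ within a factor $O_d(p)$ & theorem \ref{thm:alld}
\end{tabular}
\caption{Formulas with one cost term per edge of the pixel grid.}\label{tab}
\end{table}

\section{Attack}

The projected gradient attack of \cite{wegel} carries over to $W_2$ by projecting onto $\delta^\mu+P_\varepsilon$. By corollary \ref{cor:poly}, its search space represents the whole ball and nothing else. The energy of the final perturbation is an upper bound on its squared distance. To report the true distance, one has to minimise the energy, and this can be done in nearly linear time.

We use the following result of Dong et al.\ \cite[Theorem 1]{dong}. On a planar directed graph with $V$ vertices and integer demands, capacities and costs of absolute value at most $M$, a minimum-cost flow can be computed in expected time $V\polylog(VM)$. It can be made integral within the same time bound \cite{kp}. Reductions of convex to linear flow problems are classical \cite{hs}, and we include a short one.

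\begin{theorem}[Exact Distance in Nearly Linear Time]\label{thm:alg}
Let $\mu$ and $\nu$ be images of mass one whose entries are multiples of $1/U$. Then $W_2^2(\mu,\nu)$ and an optimal coupling can be computed exactly in expected time $N\polylog(NU)$.
\end{theorem}
\begin{proof}
Multiply both images by $U$ and write $E=E_{\mu,\nu}$. Each $\varphi_e$ is now finite on an interval of length at most $U$ with integer endpoints. It has integer breakpoints and integer slopes of absolute value at most $2N$. Its values and slopes can be found in time $O(\log N)$ by binary search in prefix sums of the masses and their first moments.

Start with the L-shaped flow $\delta$ of the greedy coupling that matches the pixels of $\mu$ and $\nu$ in a fixed order. This coupling has $O(N)$ atoms, so $\delta$ is found in linear time by prefix sums. It is integral, and $E(\delta)\le2UN^2$.

Given an integral $\delta$ of finite energy, put $g_e(x)=\varphi_e(\delta_e+x)-\varphi_e(\delta_e)$. Define $\tilde g_e$ on the same domain, with $\tilde g_e(0)=0$, as follows. Cut the positive part of the domain at $1,2,4,\dots$, and on each piece use the largest slope that $g_e$ has there. Treat $x\mapsto g_e(-x)$ in the same way. Then $\tilde g_e\ge g_e$, with equality on $[-1,1]$, and $\tilde g_e$ is convex with $O(\log 2U)$ pieces. For almost every $y>0$ such that $2y$ lies in the domain, $\tilde g_e'(y)\le g_e'(2y)$. Integrating, and arguing likewise on the negative side, gives
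\begin{equation}\label{eq:halve}
\tilde g_e(x/2)\le g_e(x)/2 .
\end{equation}

Minimising $\sum_e\tilde g_e(x_e)$ subject to $Ax=0$ is a minimum-cost circulation problem with one arc per linear piece. After parallel arcs are subdivided, the graph is planar and has $O(N\log2U)$ vertices. Compute an integral optimum $x$. Let $\delta^*$ minimise the energy, and compare $x$ with $(\delta^*-\delta)/2$. By \eqref{eq:halve},
$$
E(\delta+x)-E(\delta)\le\sum_e\tilde g_e(x_e)\le\tfrac12\big(E^*-E(\delta)\big).
$$
Replacing $\delta$ by $\delta+x$ thus at least halves the gap $E(\delta)-E^*$. By theorem \ref{thm:exact}, $E^*$ is the transport cost, which is an integer, and $E(\delta)$ is an integer as well. The gap therefore vanishes after $O(\log(NU))$ rounds. Appendix B shows how to obtain a coupling.
\end{proof}

\section{Conclusion}

The flow domain determines more than the 1-Wasserstein distance. With edge costs read off the two images, it gives the Euclidean 2-Wasserstein distance exactly (theorem \ref{thm:exact}) and every $p$-Wasserstein distance up to a factor independent of the resolution (theorems \ref{thm:allp} and \ref{thm:alld}). Log-concave curvature is the precise condition for an exact formula at all resolutions (theorem \ref{thm:class}). We have not optimised the constants, and we do not know whether the factor in theorem \ref{thm:allp} must grow with $p$. We have also not carried out experiments. It would be useful to compare standard convex flow solvers on \eqref{eq:intro} with existing exact transport solvers.

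\appendix

\section{Grids of Higher Dimension}

In three or more dimensions, a route may have to use a line that carries no mass of either image. We therefore let each pixel spread its capacity in all directions. On $\{1,\dots,n\}^d$ with $d\ge2$, put
$$
\sigma(r)=(r+1)^p-r^p,\qquad \kappa(r)=2\Big(\frac{3d}{r+1}\Big)^{d-1},\qquad K=2(6d)^d,
$$
and define the even convex edge costs
$$
\psi_e(t)=\min\Big\{\sum_x\sigma(\dist(x,e))\,t_x\ \Big|\ \sum_xt_x\ge|t|,\ \ 0\le t_x\le(\mu_x+\nu_x)\,\kappa(\dist(x,e))\Big\}.
$$
Let $E_d^*$ be the minimum of $\sum_e\psi_e(\delta_e)$ over all nearest-neighbour flows with $\mu+A\delta=\nu$. As before, $W_p$ has the ground cost $\|x-y\|_p^p$.

\begin{theorem}[Flow Formula in Every Dimension]\label{thm:alld}
For all $p\ge1$, all $n$, and all nonnegative $\mu,\nu$ of equal mass,
$$
\frac{(E_d^*)^{1/p}}{6dK}\le W_p(\mu,\nu)\le20Kp\,(E_d^*)^{1/p}.
$$
\end{theorem}
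\begin{proof}
At most $2d\,2^d(r+1)^{d-1}$ edges are at distance $r$ from a given pixel, so their weights $\kappa(r)$ sum to at most $K$. The argument of lemma \ref{lem:weak} then gives
$$
E_d^*\ge\ip u{\nu-\mu}-K\ip{\Sigma u}{\mu+\nu}
$$
for every $u$. Apply lemma \ref{lem:room} to optimal dual potentials for $(\|x-y\|_1/C)^p$, where $C=6p(2K+1)+2\le20Kp$. This yields the second inequality.

For the first, consider the uniform distributions on two cubes in the grid with sides at least $2^j$. Transform one into the other by replacing one coordinate marginal at a time. The flow on each edge is a difference of two distribution functions, multiplied by $d-1$ probabilities that are each at most $2^{-j}$. It is therefore at most $2^{-j(d-1)}$ in absolute value, and it vanishes outside the bounding box of the two cubes.

Now let $x\ne y$, put $D=\|x-y\|_\infty$, and choose $J$ with $2^J\le D<2^{J+1}$. For $0\le j\le J$, choose a cube $Q_j(x)$ of side $2^j$ in the grid that contains $x$, and likewise for $y$. Move a unit mass through the uniform distributions on
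$$
Q_0(x),\dots,Q_J(x),Q_J(y),\dots,Q_0(y).
$$
Charge the first $J+1$ steps to $x$ and the others to $y$. The step that starts from $Q_j(x)$ stays within $L_\infty$-distance $3\cdot2^j$ of $x$. It uses an edge at distance $r$ from $x$ only if $r+1\le3d\,2^j$. Summing the geometric series, the total charge to $x$ on such an edge is at most $\kappa(r)$, and it is zero for $r\ge3dD$. These charges cost at most $K\sum_{r<3dD}\sigma(r)=K(3dD)^p$. The same bounds hold for $y$.

Superposing these flows with the weights of an optimal coupling respects all capacities. Since $D\le\|x-y\|_p$, we obtain $E_d^*\le2K(3d)^pW_p^p\le(6dK)^pW_p^p$.
\end{proof}

\section{Recovering an Optimal Coupling}

We complete the proof of theorem \ref{thm:alg}, keeping its integer scaling. A minimising flow need not satisfy $\mu+A\delta^\rightarrow\ge0$, as the $3\times3$ example shows for $p=2$. We break ties with the linear function
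$$
Y(\delta)=\sum_{i,l}i\,\delta^\rightarrow_{i,l}.
$$
Flows of finite energy have $|Y|\le NU$. Put $M=2NU+1$. The objective $ME+Y$ is again a sum of convex edge costs with integer breakpoints and slopes, so it has an integral minimiser. The halving procedure finds one, $\delta^*$, within the same time bound. Among integral flows, minimising $ME+Y$ means minimising first $E$ and then $Y$.

\begin{lemma}[Tie Breaking]
The flow $\delta^*$ is the L-shaped flow of a coupling.
\end{lemma}
\begin{proof}
We first show that the integral minimiser is unique. Let $\delta'$ be another one. Then $\delta'-\delta^*=\operatorname{curl}\chi$, the superposition of clockwise unit circulations around the squares of the grid with integer weights $\chi$. Write $\chi=\chi_+-\chi_-$. On every edge, $\operatorname{curl}\chi_+$ and $-\operatorname{curl}\chi_-$ are both nonnegative or both nonpositive. By convexity of the edge costs,
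$$
E(\delta^*+\operatorname{curl}\chi_+)+E(\delta^*-\operatorname{curl}\chi_-)\le E(\delta^*)+E(\delta').
$$
So both flows on the left minimise $E$. A clockwise unit circulation has $Y=-1$, so the minimality of $Y(\delta^*)$ forces $\chi_+=0$. Then $Y(\delta')=Y(\delta^*)$ forces $\chi_-=0$.

Next put $\eta=1/M$, and let $T$ be the transport cost for the ground cost $(k-i)^2+(l-j)^2+\eta i(l-j)$. By lemma \ref{lem:L}(a), the L-shaped flow of an integral optimal coupling for this cost has $E+\eta Y\le T$. It remains to show that $E+\eta Y\ge T$ for every admissible flow.

We repeat the proof of theorem \ref{thm:exact} with optimal potentials $\alpha,\beta$ for the new cost and with
$$
u^+(i,l)=\min_j\big(\alpha(i,j)+(l-j)^2+\eta i(l-j)\big).
$$
For $h=t^2$, the class $\HH_m$ consists of the sequences whose second differences are at most $2$. It is invariant under adding linear functions. Hence lemma \ref{lem:sandwich} applies and gives $u$, and the rows of $\tilde u(i,l)=u(i,l)-\eta il$ also lie in $\HH_m$. Apply \eqref{eq:young} with $s=\nabla\tilde u$ on horizontal edges and $s=\nabla u$ on vertical edges. This gives
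$$
E+\eta Y\ge\ip{u-H^\downarrow u}\nu-\ip{u+H^\rightarrow\tilde u}\mu .
$$
As before $u-H^\downarrow u\ge\beta$, and
$$
(u+H^\rightarrow\tilde u)(i,j)=\max_l\big(u(i,l)-(l-j)^2-\eta i(l-j)\big)\le\alpha(i,j).
$$
So $E+\eta Y\ge T$. The L-shaped flow above is therefore an integral minimiser, and by uniqueness it equals $\delta^*$.
\end{proof}

The horizontal part of an L-shaped flow turns $\mu$ into a nonnegative image. Lemma \ref{lem:L}(b) therefore converts $\delta^*$, in linear time, into a coupling of cost $E(\delta^*)=E^*$, which is optimal.

\end{document}
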